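\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\LL}{\boldsymbol{L}}
\newcommand{\NN}{\boldsymbol{N}}
\newcommand{\OO}{\boldsymbol{O}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Th}{\mathit{Th}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\Cert}{\mathit{Cert}}
\newcommand{\Asg}{\mathit{Asg}}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\Til}{\mathit{Til}}
\newcommand{\Hor}{\mathit{Hor}}
\newcommand{\Ver}{\mathit{Ver}}

\title{Multi-Agent Only-Knowing with Announcements:\\
$k$-Structures Capture Higher-Order Arithmetic}
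\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-structures of Belle and Lakemeyer give multi-agent only-knowing a possible-world semantics whose propositional fragment is decidable. A knowledge-based agent must also take in new information, and in ordinary epistemic logic public announcements can be added and then compiled away. We show that for $k$-structures the outcome is very different. With two agents, infinitely many atoms and announcements of objective formulas, \emph{propositional} validity is many-one equivalent to truth in arithmetic of all finite orders. In particular, there is a formula that is valid if and only if the Continuum Hypothesis holds. The logic is decidable for $k\le 2$ and not recursively enumerable for $k=3$. For $k\ge4$ it lies between $k$-th and $(k+1)$-th order arithmetic. The result for $k=3$ persists when the epistemic states are restricted to any family that contains the definable ones and is closed under Boolean operations, announcements and their inverse images. On the positive side, for each given $k$, an announcement-free knowledge base about the world and the other agent has a computable announcement-free progression.
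\end{abstract}

\section{Introduction}

To say that a knowledge base is \emph{all} that an agent knows is to settle both what she believes and what she does not. Levesque (1990) gave this idea a simple semantics: an epistemic state is a set of worlds, and $\alpha$ is only-known when that set consists of exactly the worlds satisfying $\alpha$. With several agents, a possibility for Alice must also say what Bob believes. Halpern and Lakemeyer (2001) handled this by means of a canonical model. Belle and Lakemeyer (2010) recovered the simplicity of the original with their $k$-structures. Alice's state is an arbitrary set of pairs, each made of a world and a state for Bob, and so on to depth $k$. They gave an axiomatization of the propositional fragment, and pointed to the computational appeal of the semantics.

Much of the interest of such a logic lies in what happens when the agents learn something. We specify all that they know at the start, and ask what they know after a fact is made public. Belle and Lakemeyer went on to study the progression of multi-agent knowledge bases (2014), and added announcements to an infinite-depth variant of their semantics in order to treat the muddy children puzzle (2015). One would expect this step to be harmless. In ordinary epistemic logic, announcements are eliminated by reduction axioms (Plaza 1989; Gerbrandy and Groeneveld 1997) and do not raise the complexity of validity (Lutz 2006). For only-believing over belief bases, de Lima, Lorini and Schwarzentruber (2023) likewise obtain reduction axioms for private belief expansion.

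In this paper we determine what announcements do to the logic of $k$-structures. The language is propositional, with infinitely many atoms and two agents. It has no quantifiers, common knowledge or iteration, and only objective formulas are announced. Nevertheless, its validity problem is equivalent to truth in arithmetic of all finite orders, with roughly one order for each level of nested belief. The hard instances ask a basic question about knowledge bases:
\begin{quote}
If all Alice knows is $\kappa$, and $\theta$ is announced, is $\lambda$ then all she knows?
\end{quote}
Here $\kappa$ and $\lambda$ may speak about what the agents would only-know after announcements. It follows that no proof system whose theorems can be defined in finite-order arithmetic is sound and complete, and that there is an instance of the question whose answer is equivalent to the Continuum Hypothesis. We also locate the boundary. Depth two is decidable and depth three is not, even over suitably closed countable families of states. If $\kappa$ and $\lambda$ do not mention announcements, the question is decidable at every given depth.

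The reason is that a $k$-structure is nothing more than a set. Two states of Bob that differ only on refuted worlds become \emph{the same state} after an announcement. Alice's new state is therefore a projection of her old one, and only-knowing can assert that this projection is onto. We show that such assertions suffice to say that a relation is a function, and from there to simulate arbitrary quantification over sets.

Section 2 gives the semantics and states the main theorem. Sections 3 and 4 develop the simulation of quantifiers, and Section 5 derives the bounds in terms of arithmetic. Section 6 treats depth three and restricted families of states, and Section 7 treats progression.

\section{$k$-structures and Announcements}

Let $\Phi$ be a countably infinite set of atoms, and let $\W$ be the set of all worlds, that is, truth assignments to $\Phi$. The agents are $a$ (Alice) and $b$ (Bob). Formulas are given by
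\[
\alpha ::= p \mid \bot \mid \neg\alpha \mid \alpha\lor\alpha \mid \LL_i\alpha \mid \NN_i\alpha \mid [\theta]\alpha ,
\]
where $p\in\Phi$ and $\theta$ is \emph{objective}, meaning that it has no modal operators. We read $\LL_i\alpha$ as ``$i$ knows at least $\alpha$'' and $\NN_i\neg\alpha$ as ``$i$ knows at most $\alpha$''. Their conjunction is written $\OO_i\alpha$. A formula without announcements is \emph{static}.

The number $d_i(\alpha)$ says how deep a structure $i$ needs in order to interpret $\alpha$. It is $0$ for atoms and $\bot$, it is the maximum over the arguments for connectives, and $d_i([\theta]\alpha)=d_i(\alpha)$. For $\Box\in\{\LL,\NN\}$ and $j\ne i$,
\[
d_i(\Box_i\alpha)=\max(d_i(\alpha),\,d_j(\alpha)+1),\qquad d_j(\Box_i\alpha)=0 .
\]
The \emph{depth} of $\alpha$ is $\max(d_a(\alpha),d_b(\alpha))$. We call $\alpha$ \emph{$i$-objective} if $d_i(\alpha)=0$.

\begin{definition}
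Let $\E^0=\{\emptyset\}$ and $\E^{k+1}=\Pow(\W\times\E^k)$. The members of $\E^k$ are the \emph{$k$-structures}, or \emph{states}. The update of a state $e$ by an objective formula $\theta$ is
\[
e|\theta=\{\langle w,f|\theta\rangle : \langle w,f\rangle\in e \text{ and } w\models\theta\}.
\]
For a set $X$ of states, $X|\theta=\{e|\theta:e\in X\}$.
\end{definition}

The structures are those of Belle and Lakemeyer (2010). The update is the usual recursive deletion of refuted worlds, in the manner of Gerbrandy and Groeneveld (1997). By induction, $\E^k\subseteq\E^{k+1}$ and $(e|\theta)|\theta'=e|(\theta\land\theta')$. We write $\pi_\theta$ for the partial map $\langle w,f\rangle\mapsto\langle w,f|\theta\rangle$, defined when $w\models\theta$. Thus $e|\theta$ is the image of $e$ under $\pi_\theta$.

A \emph{$(k,l)$-model} is a triple $(e_a,e_b,w)\in\E^k\times\E^l\times\W$, with $k$ and $l$ regarded as part of the data. It interprets the formulas with $d_a\le k$ and $d_b\le l$. Atoms are evaluated at $w$, connectives are classical, and
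\begin{enumerate}
\item $e_a,e_b,w\models\LL_a\alpha$ iff $e_a,f,w'\models\alpha$ for all $\langle w',f\rangle\in e_a$;
\item $e_a,e_b,w\models\NN_a\alpha$ iff $e_a,f,w'\models\alpha$ for all $\langle w',f\rangle\in(\W\times\E^{k-1})\setminus e_a$;
\item $e_a,e_b,w\models[\theta]\alpha$ iff $w\not\models\theta$ or $e_a|\theta,\,e_b|\theta,\,w\models\alpha$.
\end{enumerate}
In the first two clauses $(e_a,f,w')$ is a $(k,k-1)$-model. Bob's clauses are symmetric. For $a$-objective $\kappa$, the formula $\OO_a\kappa$ says that $e_a$ is the set of all pairs satisfying $\kappa$.

Let $\Val_k$ be the set of formulas of depth at most $k$ that are true in all $(k,k)$-models. A formula $\alpha$ is \emph{valid} if it is true in all $(d_a(\alpha),d_b(\alpha))$-models.\footnote{The $i$-depth of Belle and Lakemeyer is $\max(d_i,d_j+1)$, and the results hold with that convention too. Once announcements are present, the depth of the model can matter: $\OO_a\top\supset[p]\OO_a p$ belongs to $\Val_1$ but not to $\Val_2$. Our lower bound for validity does not exploit this. Its formulas have the same status at every depth at which they can be interpreted.} For example, $\Val_2$ contains
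\[
\OO_a\OO_b\top\supset[p]\,\OO_a(p\land\OO_b p).
\]
At first, Alice considers it possible that Bob knows nothing and impossible that he only-knows $p$. The announcement sends both of these states of Bob to the second one. Since a possible and an impossible state have merged, what is impossible afterwards cannot be found by updating what was impossible before. This is what blocks the usual reduction axioms.

Let $\Th_k$ be the set of true sentences of $k$-th order arithmetic. Its variables of order $1$ range over the natural numbers, with addition and multiplication. For $j<k$, its variables of order $j+1$ range over all sets of objects of order $j$. Let $\Th_\omega=\bigcup_k\Th_k$, and write $\le_m$ for computable many-one reducibility. We work in ZFC.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item $\Val_1$ and $\Val_2$ are decidable.
\item Neither $\Val_3$ nor its complement is recursively enumerable.
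\item For every $k\ge4$, $\;\Th_k\le_m\Val_k\le_m\Th_{k+1}$.
\item The set of valid formulas is many-one equivalent to $\Th_\omega$.
\end{enumerate}
The lower bounds in items 3 and 4 hold for formulas $\OO_a\kappa\supset[\theta]\OO_a\lambda$ in which $\kappa$ and $\lambda$ are $a$-objective, the only epistemic operators are $\LL_i$ and $\OO_i$, and every announcement is a conjunction of atoms.
\end{theorem}

Items 1, 3 and 4 are proved in Section 5, and item 2 in Section 6.

\section{Definable Sets of States}

We begin by finding sets of states that behave like products and power sets, and on which announcements act as projections.

Each construction below uses finitely many fresh atoms, and the number needed can be computed from its input. Fix a finite $P\subseteq\Phi$ large enough to supply them. For $p\in P$, let
\[
\hat p=\neg p\land\bigwedge_{q\in P\setminus\{p\}}q,\qquad \W_p=\{w:w\models\hat p\}.
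\]
The sets $\W_p$ are pairwise disjoint, and each has the cardinality of the continuum. We identify a set $A\subseteq P$ with its conjunction, and so write $[A]$ and $e|A$. A world of $\W_p$ survives the announcement of $A$ exactly when $p\notin A$.

\begin{definition}
A \emph{space} $D$ is specified recursively by a set $B\subseteq P$ of \emph{bits}, a set $C\subseteq P$ of \emph{containers}, and a space $D_c$ for each $c\in C$. The sets $B$, $C$ and $\supp(D_c)$, $c\in C$, must be pairwise disjoint, and $\supp(D)$ is their union. The members of $D$ are the states
\[
\bigcup_{q\in B'}(\W_q\times\{\emptyset\})\;\cup\;\bigcup_{c\in C}y_c,
\qquad\text{where } B'\subseteq B \text{ and } y_c\subseteq\W_c\times D_c .
\]
The bits in $B'$ are \emph{on} in this state, and the others are \emph{off}. If $B=C=\emptyset$, then $D$ is the space $\mathbf 1=\{\emptyset\}$, of \emph{level} $0$. Otherwise its level is one more than the largest level of a $D_c$, or $1$ if $C=\emptyset$.
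\end{definition}

A space of level $n$ is a subset of $\E^n$. We use four operations on spaces.
\begin{itemize}
\item $\Pow_c(D)=\Pow(\W_c\times D)$, for $c\notin\supp(D)$, is the space with the single container $c$.
\item $D\otimes D'$, for disjoint supports, has the bits and containers of both. We identify it with the Cartesian product of $D$ and $D'$.
\item $D[J]$ is $D$ with a set $J$ of fresh bits added. We identify it with $D\times\{0,1\}^J$.
\item $D|A$ is obtained by deleting, at every level, the bits and containers that lie in $A$.
\end{itemize}
The last notation agrees with the notation for updates.

\begin{lemma}\label{lem:proj}
The map $y\mapsto y|A$ sends a space $D$ onto the space $D|A$. Moreover $D|A\subseteq D$, and the map is the identity on $D|A$.
\end{lemma}

\begin{proof}
The update deletes the components indexed by members of $A$ and leaves the other bits unchanged. It replaces each remaining $y_c$ by its image under $\pi_A$. By induction, $\pi_A$ maps $\W_c\times D_c$ onto its subset $\W_c\times(D_c|A)$ and fixes that subset pointwise. All three claims follow.
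\end{proof}

A \emph{state formula} for $i$ is built from formulas $\LL_i\chi$ and $\OO_i\chi$ by connectives and announcements $[A]$, where $\chi$ is a Boolean combination of atoms and state formulas for the other agent. Its truth depends only on $i$'s state and the world. Since the agents alternate, we omit their names.

The formula $\LL\bot$ says that a state is empty, and we allow it to be evaluated also at the $0$-structure, where it is true. The \emph{height} of a state formula is its depth when the subformulas $\LL\bot$ are counted as atoms. A state formula of height $n$ can thus be evaluated on $\E^k$ for every $k\ge n$. On $\E^n$ it is equivalent to a formula of depth $n$, obtained by writing $\top$ for each $\LL\bot$ that lies under $n$ epistemic operators. We call this \emph{trimming}.

\begin{definition}
Let $D$ be a space of level $n$. A set $X\subseteq D$ is \emph{definable in $D$} if there is a state formula $\sigma$ of height at most $n$, announcing only atoms of $\supp(D)$, with the following property. For every $k\ge n$, every $e\in\E^k$ and every world $w$ satisfying all atoms of $\supp(D)$, the formula $\sigma$ is true at $e,w$ iff $e\in X$.
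\end{definition}

Definable sets are always given by their formulas, and all closure properties below are effective. A set definable in $D|A$ is also definable in $D$.

\begin{lemma}\label{lem:def}
Let $D$ be a space.
\begin{enumerate}
\item $D$ is definable in $D$, and so is the set of its members in which a given bit of $D$ is on. The definable subsets of $D$ are closed under Boolean operations.
\item If $A\subseteq\supp(D)$ and $X$ is definable in $D|A$, then $\{y\in D:y|A\in X\}$ is definable in $D$.
\item If $X$ is definable in $D$, then $\Pow(\W_c\times X)$ and $\{\W_c\times X\}$ are definable in $\Pow_c(D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta_{\mathbf 1}=\LL\bot$. For any other space, let $\delta_D$ be
\[
\LL\Big(\bigvee_{q\in B}(\hat q\land\LL\bot)\lor\bigvee_{c\in C}(\hat c\land\delta_{D_c})\Big)
\;\land\;
\bigwedge_{q\in B}\Big(\LL q\lor[(B\cup C)\setminus\{q\}]\,\OO(\hat q\land\LL\bot)\Big).
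\]
The value of $\delta_{D_c}$ matters only at worlds of $\W_c$, and these satisfy all atoms of $\supp(D_c)$. By induction, then, the first conjunct says that the state is contained in the union of the sets $\W_q\times\{\emptyset\}$ and $\W_c\times D_c$. Given this, $\LL q$ says that the $q$-component is empty. The announcement removes every other component, so the second disjunct says that the $q$-component is all of $\W_q\times\{\emptyset\}$. Hence $\delta_D$ defines $D$.

The bit $q$ is on iff $\neg\LL q$ holds. For Boolean operations, use the connectives and conjoin $\delta_D$. If $\sigma$ defines $X$, then item 2 is witnessed by $\delta_D\land[A]\sigma$, and item 3 by $\LL(\hat c\land\sigma)$ and $\OO(\hat c\land\sigma)$.
\end{proof}

\section{Quantifying by Announcing}

Lemma \ref{lem:def} provides inverse images under announcements. We now show that validity can also express facts about direct images, and even quantification over arbitrary sets of states.

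\begin{definition}
Let $D$ be a space. For $A\subseteq\supp(D)$ and $X\subseteq D$, let
\[
\Diamond_AX=\{y\in D: y|A=y'|A\text{ for some }y'\in X\}.
\]
\emph{Terms} over $D$ are built from set variables and definable subsets of $D$ by complement $-$, intersection and the operations $\Diamond_A$. A \emph{statement} over $D$ has the form
\[
Q_1X_1\cdots Q_mX_m\;(\tau=D),
\]
where $m\ge0$, each $Q_j$ is $\exists$ or $\forall$, and $\tau$ is a term in $X_1,\dots,X_m$. The variables range over \emph{all} subsets of $D$. The statement is \emph{existential} if every $Q_j$ is $\exists$.
\end{definition}

Fix a space $D$ of level $n\ge1$. Take a set $K$ of fresh bits, three further bits $T=\{t_1,t_2,t_3\}$, and a fresh container $c$. For $J\subseteq K\cup T$, let
\[
F_J=\Pow_c(D[J]).
\]
This space has level $n+1$. We view a member $e$ of it as a set of triples $(w,y,\beta)$ with $w\in\W_c$, $y\in D$ and $\beta\in\{0,1\}^J$. Announcing some of the bits in $J$ erases them from every triple. Announcing $A\subseteq\supp(D)$ replaces $y$ by $y|A$ in every triple.

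For $A\subseteq\supp(D)$, $w\in\W_c$ and $z\in D|A$, the \emph{$A$-cell} of $e$ at $(w,z)$ consists of the triples $(w,y,\beta)\in e$ with $y|A=z$. We say that
\begin{itemize}
\item $e$ is \emph{total} if it contains a triple $(w,y,\beta)$ for every $w\in\W_c$ and $y\in D$;
\item a bit $q\in J$ is \emph{$A$-free} in $e$ if it takes both values on every $A$-cell;
\item a bit $q\in J$ is \emph{$A$-constant} in $e$ if it takes at most one value on every $A$-cell.
\end{itemize}
The first two properties say, respectively, that
\[
e|J=\W_c\times D
\qquad\text{and}\qquad
e|(A\cup(J\setminus\{q\}))=\W_c\times(D|A)[\{q\}].
\]
Both are definable in $F_J$ by Lemma \ref{lem:def}. So is any \emph{local} condition, by which we mean that every triple satisfies a given Boolean combination of conditions ``$q$ is on'' and ``$y\in X$'' with $X$ definable.

\subsection{Testing for Functions}

For a state to encode a subset of $D$, a bit must be a function of $(w,y)$. So it is constancy that we need. The next lemma obtains it from freeness, at the cost of one projection.

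\begin{lemma}\label{lem:test}
Let $q\in J\subseteq K$ and $A\subseteq\supp(D)$. There is a set $M_{q,A}$, definable in $F_{J\cup T}$, such that a total $e\in F_J$ belongs to $M_{q,A}|T$ iff $q$ is not $A$-constant in $e$.
\end{lemma}

\begin{proof}
Let $M_{q,A}$ consist of the $x\in F_{J\cup T}$ such that
\begin{enumerate}
\item in every triple, $t_3=t_1$ if $q$ is on, and $t_3=t_2$ if $q$ is off;
\item $t_1$ and $t_2$ are $A$-free in $x$, but $t_3$ is not.
\end{enumerate}
Suppose that $e=x|T$ with $x\in M_{q,A}$, and that $q$ is $A$-constant in $e$. Then it is $A$-constant in $x$. On each $A$-cell of $x$, the bit $t_3$ therefore agrees throughout with $t_1$ or throughout with $t_2$. So $t_3$ is $A$-free, a contradiction.

Conversely, suppose that $q$ takes both values on some $A$-cell of $e$, and call such cells \emph{mixed}. Let $x$ consist of all extensions of triples of $e$ by values for $T$ that satisfy condition 1 and, if the triple lies in a mixed cell, have $t_3=0$. The extension by three zeros is always allowed, so $x|T=e$.

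By totality, every cell is nonempty. In a cell that is not mixed, all four values of $(t_1,t_2)$ occur. In a mixed cell, a triple with $q$ on supplies the values $(0,0)$ and $(0,1)$, and a triple with $q$ off supplies $(0,0)$ and $(1,0)$. Thus $t_1$ and $t_2$ are $A$-free. But $t_3=0$ throughout a mixed cell, so $x\in M_{q,A}$.
\end{proof}

\begin{corollary}\label{cor:test}
Let $J\subseteq K$, and let $G$ be a set of total states that is definable in $F_J$. Given finitely many requirements of the form ``$q$ is $A$-constant'', the members of $G$ that meet them all form a set $F_J\setminus(M|T)$, with $M$ definable in $F_{J\cup T}$.
\end{corollary}

\begin{proof}
Let $M$ be the union of $\{x\in F_{J\cup T}:x|T\notin G\}$ and the relevant sets $M_{q,A}$.
\end{proof}

\subsection{Evaluating Statements}

Consider a statement $Q_1X_1\cdots Q_mX_m(\tau=D)$. We count all of $X_1,\dots,X_m$ among the subterms of $\tau$. Let $K$ consist of a bit $q_\rho$ for each subterm $\rho$, and a further bit $u_\rho$ for each subterm of the form $\rho=\Diamond_A\rho'$. The bit $q_\rho$ will record membership in $\rho$, and $u_\rho$ will mark a witness.

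Put $K_j=\{q_{X_1},\dots,q_{X_j}\}$. Let $\Asg_j$ be the set of total states in $F_{K_j}$ in which all bits of $K_j$ are $\emptyset$-constant. Such a state is the graph of a function from $\W_c\times D$ to $\{0,1\}^j$. Equivalently, it is an arbitrary choice of subsets $X_1^w,\dots,X_j^w$ of $D$ for each $w\in\W_c$. When $j=m$, we write $\rho^w$ for the resulting value of a subterm $\rho$.

\begin{definition}
A state $e\in F_K$ is a \emph{certificate} if the following hold.
\begin{enumerate}
\item[(C1)] $e$ is total.
\item[(C2)] In every triple $(w,y,\beta)$ of $e$, the bit $q_\tau$ is on, and for each subterm $\rho$:
\[
\begin{array}{ll}
q_\rho\equiv(y\in\rho) & \text{if $\rho$ is a definable set},\\
q_\rho\equiv\neg q_{\rho'} & \text{if }\rho=-\rho',\\
q_\rho\equiv (q_{\rho'}\land q_{\rho''}) & \text{if }\rho=\rho'\cap\rho'',\\
q_{\rho'}\supset q_\rho\ \text{ and }\ (u_\rho\land q_\rho)\supset q_{\rho'}\quad & \text{if }\rho=\Diamond_A\rho'.
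\end{array}
\]
Here a bit stands for the assertion that it is on.
\item[(C3)] For each subterm $\rho=\Diamond_A\rho'$, the bit $u_\rho$ is $A$-free.
\item[(C4)] For each subterm $\rho=\Diamond_A\rho'$, the bit $q_\rho$ is $A$-constant. Each $q_{X_j}$ is $\emptyset$-constant.
\end{enumerate}
We write $\Cert$ for the set of certificates.
\end{definition}

\begin{lemma}\label{lem:cert}
$\Cert|(K\setminus K_m)$ is the set of those members of $\Asg_m$ for which $\tau^w=D$ for all $w\in\W_c$.
\end{lemma}

\begin{proof}
Let $e$ be a certificate. By (C1) and (C4), its image belongs to $\Asg_m$. We show by induction on $\rho$ that, in every triple $(w,y,\beta)\in e$, the bit $q_\rho$ is on iff $y\in\rho^w$. Only the case $\rho=\Diamond_A\rho'$ needs an argument.

Suppose $y\in\rho^w$, and choose $y'\in(\rho')^w$ with $y'|A=y|A$. By totality there is a triple $(w,y',\beta')$, and it lies in the same $A$-cell. It has $q_{\rho'}$ on by induction, and so $q_\rho$ on by (C2). By (C4), $q_\rho$ is on throughout the cell. Conversely, suppose $q_\rho$ is on in our triple, and hence throughout its $A$-cell. By (C3), some triple of the cell has $u_\rho$ on. By (C2) that triple has $q_{\rho'}$ on, which shows that $y\in\rho^w$. This completes the induction. Since $e$ is total and $q_\tau$ is always on, $\tau^w=D$ for all $w$.

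For the other inclusion, take a member of $\Asg_m$ with $\tau^w=D$ for all $w$. Let $e$ consist of all triples that satisfy (C2) and in which each $q_\rho$ is on iff $y\in\rho^w$. Turning all the bits $u_\rho$ off gives such a triple for every $(w,y)$. So $e$ is total and has the required image, and (C4) is clear. For (C3), consider $\rho=\Diamond_A\rho'$ and an $A$-cell. If $q_\rho$ is off on the cell, then $u_\rho$ may be turned on in any of its triples. Otherwise the cell has a triple with $y\in(\rho')^w$, and $u_\rho$ may be turned on there.
\end{proof}

\begin{theorem}\label{thm:reduction}
Let $S$ be a statement over a space of level $n\ge1$.
\begin{enumerate}
\item If $S$ is existential, one can compute state formulas
\[
\xi=\OO_a\kappa\supset[T]\OO_a\lambda
\qquad\text{and}\qquad
\xi'=\OO_a\kappa\supset[T]\neg\OO_a\lambda
\]
of height $n+2$ with the following property. For every $k\ge n+2$ and every $l$, $\xi$ is true in all $(k,l)$-models iff $S$ is false, and $\xi'$ is true in all $(k,l)$-models iff $S$ is true.
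\item For arbitrary $S$, one can compute a state formula of the same form as $\xi$, of height $n+3$, which for every $k\ge n+3$ and every $l$ is true in all $(k,l)$-models iff $S$ is true.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Item 1.} By Lemma \ref{lem:cert}, an existential $S$ is true iff $\Cert\ne\emptyset$. Conditions (C1)--(C3) are definable, so Corollary \ref{cor:test} gives
\[
\Cert=F_K\setminus(M|T)
\]
for a set $M$ defined in $F_{K\cup T}$ by some formula $\mu$. Take a fresh atom $g$, and put $\kappa=\hat g\land\mu$ and $\lambda=\hat g\land\delta_{F_K}$, reading $\mu$ and $\delta_{F_K}$ as state formulas for Bob. Then $\OO_a\kappa$ holds exactly when $e_a=\W_g\times M$. Announcing $T$ turns this state into $\W_g\times(M|T)$. The result satisfies $\OO_a\lambda$ iff $M|T=F_K$, that is, iff $\Cert=\emptyset$. Since some world satisfies $T$, both claims follow.

\textbf{Item 2.} Let $F=F_{K\cup T}$. Call a subset of $F$ \emph{derived} if it is the value of a term over $F$ without variables. By Lemma \ref{lem:proj},
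\[
X|A=(F|A)\cap\Diamond_AX\qquad\text{for } X\subseteq F \text{ and } A\subseteq\supp(F),
\]
so the derived sets are closed under these direct images. Each $F_J$ is of the form $F|A$. By Corollary \ref{cor:test}, $\Cert$ and all the $\Asg_j$ are therefore derived. So are the sets given by $\Win_m=\Cert|(K\setminus K_m)$ and
\[
\Win_{j-1}=
\begin{cases}
\Win_j|\{q_{X_j}\} & \text{if }Q_j=\exists,\\[2pt]
\Asg_{j-1}\setminus\big((\Asg_j\setminus\Win_j)|\{q_{X_j}\}\big) & \text{if }Q_j=\forall.
\end{cases}
\]
We claim that $\Win_j$ consists of the members of $\Asg_j$ such that, for every $w$, the sets $X^w_1,\dots,X^w_j$ satisfy $Q_{j+1}X_{j+1}\cdots Q_mX_m(\tau=D)$. For $j=m$ this is Lemma \ref{lem:cert}. For the step from $j$ to $j-1$, note that the preimages in $\Asg_j$ of a member of $\Asg_{j-1}$ correspond to the choices of one set $X_j^w$ for each $w$, independently. Some such choice succeeds at every $w$ iff at every $w$ some set succeeds. All such choices succeed at every $w$ iff at every $w$ all sets succeed. This proves the claim.

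Since $\Asg_0=\{\W_c\times D\}$, the statement $S$ is true iff $\Win_0\neq\emptyset$. This holds iff the statement $(-\Win_0=F)$ is false. The latter has no quantifiers and is over a space of level $n+1$. Apply item 1 to it, with new fresh atoms.
\end{proof}

\section{Arithmetic}

\subsection{The Lower Bound}

It remains to choose a space over which statements are expressive. The coding in this step uses familiar ideas: higher types are described in second-order logic (Hintikka 1955), and first-order quantifiers are treated as operations on the coordinates of a product (Henkin, Monk and Tarski 1971). As usual, $\beth_0=\aleph_0$ and $\beth_{j+1}=2^{\beth_j}$.

\begin{lemma}\label{lem:arith}
Given $k\ge4$ and a sentence $\psi$ of $k$-th order arithmetic, one can compute a statement over a space of level $k-3$ that is true iff $\psi$ is true.
\end{lemma}

\begin{proof}
First we form a sentence of pure second-order logic that holds in a set of size $\beth_{k-2}$ iff $\psi$ is true. It asserts that there are subsets $U_1,\dots,U_{k-1}$, arithmetic operations on $U_1$, and relations ${\in_j}\subseteq U_j\times U_{j+1}$ for $j\le k-2$, such that:
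\begin{itemize}
\item $U_1$ satisfies the second-order Peano axioms;
\item for $j\le k-2$, each subset of $U_j$ is the set of $\in_j$-members of exactly one element of $U_{j+1}$;
\item $\psi$ holds when variables of order $j<k$ range over $U_j$ and variables of order $k$ range over the subsets of $U_{k-1}$.
\end{itemize}
The first two conditions determine the structure up to isomorphism, and can be met inside a set of size $\beth_{k-2}$.

By the usual rules for moving second-order quantifiers outward, which raise arities, we bring this sentence into the form $Q_1R_1\cdots Q_mR_m\,\varphi$ with $\varphi$ first-order and relational. Let $r$ bound the arities of the $R_j$, and name the individual variables of $\varphi$ as $x_{r+1},\dots,x_v$.

Let $D=Y_1\otimes\dots\otimes Y_v$, where each $Y_s$ is obtained from $\mathbf 1$ by $k-3$ applications of $\Pow_c$, each with a fresh container. Since $|\W_c|=\beth_1$, every $Y_s$ has size $\beth_{k-2}$. Announcing the outermost container of $Y_s$ erases coordinate $s$ and fixes the others. For any set $Z$ of coordinates we thus have a term operation $\Diamond_Z$ that quantifies existentially over the coordinates in $Z$. Write $\Diamond^{Z}$ for the operation that quantifies over those \emph{outside} $Z$.

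With set variables $I$ and $X$, let
\[
\tau_0=\bigcap_{s=1}^{v}\Big(\Diamond^{\{s\}}I\;\cap\;-\big(\Diamond^{\{s\}}(I\cap X)\cap\Diamond^{\{s\}}(I\cap-X)\big)\Big).
\]
Then $\tau_0=D$ holds for all $X$ iff each coordinate projection $I\to Y_s$ is a bijection. Such sets $I$ exist. Given one, we identify every $Y_s$ with $I$, and $D$ with $I^v$. The term $\Delta_{s,t}=\Diamond^{\{s,t\}}I$ then says that coordinates $s$ and $t$ are equal.

Let a set $X_j\subseteq D$ code the relation $R_j$, of arity $h$, that is its projection on the first $h$ coordinates. Every $h$-ary relation on $I$ has a code. Translate $\varphi$ into a term $\varphi^*$ by using the Boolean operations for the connectives, $\Diamond_{\{s\}}$ for $\exists x_s$, the term $\Delta_{s,t}$ for $x_s=x_t$, and
\[
R_j(x_{s_1},\dots,x_{s_h})^*=\Diamond_{\{1,\dots,h\}}\Big(\Delta_{1,s_1}\cap\dots\cap\Delta_{h,s_h}\cap\Diamond^{\{1,\dots,h\}}X_j\Big).
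\]
The last clause is correct because $s_1,\dots,s_h>r\ge h$. By induction, the translation of each subformula denotes the set of assignments satisfying it. Hence
\[
\exists I\,\forall X\,Q_1X_1\cdots Q_mX_m\;(\tau_0\cap\varphi^*=D)
\]
is the required statement.
\end{proof}

\subsection{The Upper Bound}

Let $\mathfrak E_h$ be the many-sorted structure with sorts $\W,\E^0,\dots,\E^h$, a predicate ``$w\models p$'' for each atom $p$, and the relations $\langle w,f\rangle\in e$ between successive sorts. The semantic clauses translate directly into the first-order language of $\mathfrak E_k$. In fact the top sort can be dispensed with.

\begin{lemma}\label{lem:upper}
Given $k\ge1$, numbers $k_a,k_b\le k$, and a formula $\alpha$ interpreted by $(k_a,k_b)$-models, one can compute a first-order sentence that holds in $\mathfrak E_{k-1}$ iff $\alpha$ is true in some $(k_a,k_b)$-model.
\end{lemma}

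\begin{proof}
Let $\theta{:}\alpha$ mean that $\alpha$ holds after both states are updated by $\theta$, whether or not the world satisfies $\theta$. Then $[\theta]\alpha$ is equivalent to $\theta\supset\theta{:}\alpha$. The new operator commutes with the connectives and has no effect on atoms, and two occurrences compose by conjunction.

Define a \emph{component} for $i$, recursively, to be a formula $\theta{:}\LL_i\chi$ or $\theta{:}\NN_i\chi$ in which $\chi$ is a Boolean combination of atoms and components for the other agent. Its truth depends only on $i$'s state. By structural induction, every formula is effectively equivalent to a Boolean combination of atoms and components, with no increase in $d_a$ or $d_b$. For announcements, use the laws just listed. For $\LL_i\alpha$ and $\NN_i\alpha$, put $\alpha$ in this form first. Agent $i$'s state stays fixed while the operator is evaluated, so the components for $i$ in that combination can be moved outside by a case distinction on their truth values.

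By recursion on $h\le k-1$, the update on $\E^h$ and the truth of a given component on $\E^h$ are first-order definable in $\mathfrak E_{k-1}$. The world and the two states of a model can be chosen independently. After passing to disjunctive normal form, it is therefore enough to express that some $e\in\E^h$, with $1\le h\le k$, satisfies a given conjunction of components and negated components for one agent.

Put $Z=\W\times\E^{h-1}$, and let $Z_{\neg\chi}$ be the definable set of pairs that falsify $\chi$. The conjuncts have the following meanings:
\[
\begin{array}{rl}
\theta{:}\LL\chi & \text{$e$ is disjoint from $\pi_\theta^{-1}(Z_{\neg\chi})$;}\\
\neg\,\theta{:}\NN\chi & \text{$e$ is disjoint from $\pi_\theta^{-1}(z)$ for some $z\in Z_{\neg\chi}$;}\\
\neg\,\theta{:}\LL\chi & \text{$e$ meets $\pi_\theta^{-1}(Z_{\neg\chi})$;}\\
\theta{:}\NN\chi & \text{$e$ meets $\pi_\theta^{-1}(z)$ for every $z\in Z_{\neg\chi}$.}
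\end{array}
\]
Choose a witness $z$ for each conjunct of the second kind. There is then a largest $e\subseteq Z$ obeying all the disjointness conditions, and it is definable from the witnesses. Conjuncts of the last two kinds are preserved when $e$ grows. So the conjunction is satisfiable iff, for some choice of witnesses, this largest set satisfies them. That is a first-order sentence about $\mathfrak E_{k-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, items 1, 3 and 4]
A first-order sentence about $\mathfrak E_0$ or $\mathfrak E_1$ amounts to a monadic second-order sentence about the set $\W$ with finitely many unary predicates. Such a sentence is effectively equivalent to a Boolean combination of assertions that a Boolean combination of the predicates has at least a given finite number of elements (Behmann 1922). In $\W$, every consistent combination is infinite. Item 1 now follows from Lemma \ref{lem:upper}.

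Worlds are objects of order $2$ in arithmetic, and by the standard coding of pairs, members of $\E^h$ are objects of order $h+2$. Thus $\mathfrak E_{k-1}$ is interpretable in $(k+1)$-th order arithmetic, uniformly in $k$. Lemma \ref{lem:upper} gives the upper bounds in items 3 and 4.

For the lower bounds, let $\psi$ be a sentence of $k$-th order arithmetic, where we may assume $k\ge4$. Lemma \ref{lem:arith} and Theorem \ref{thm:reduction} yield a formula of height $k$ and of the stated form. At every depth from $k$ on, it is true in all models iff $\psi$ is true. In particular, it is valid iff $\psi$ is true, and its trimmed version belongs to $\Val_k$ iff $\psi$ is true.
\end{proof}

\subsection{On Axiomatizations}

\begin{corollary}\label{cor:undef}
The set of valid formulas is not definable in $k$-th order arithmetic for any $k$.
\end{corollary}

\begin{proof}
Otherwise $\Th_k$, which is computably reducible to it, would be definable in $k$-th order arithmetic. This contradicts Tarski's theorem on the undefinability of truth.
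\end{proof}

\begin{corollary}
There is a propositional formula $\OO_a\kappa\supset[\theta]\OO_a\lambda$ whose validity is equivalent, provably in ZFC, to the Continuum Hypothesis.
\end{corollary}

\begin{proof}
The Continuum Hypothesis is a sentence of third-order arithmetic, and the reduction was verified in ZFC.
\end{proof}

Axiom systems for only-knowing usually have side conditions about consistency, so a failure of recursive enumerability need not by itself rule one out. Corollary \ref{cor:undef} does more. It excludes a sequence of systems in the style of Belle and Lakemeyer (2010), in which each stage is specified uniformly from consistency at the previous stage. It also excludes effectively presented rules with countably many premises. In both cases the set of theorems is definable in second-order arithmetic.

Earlier negative results of this kind start from a richer language. The incompleteness result of Halpern and Lakemeyer (1995) concerns first-order only-knowing. Announcement logic becomes undecidable when announcements can be iterated without bound (Miller and Moss 2005) or quantified over (\AA gotnes, van Ditmarsch and French 2016). Modal logics can reach the strength of second-order logic when propositional quantifiers are added (Kaminski and Tiomkin 1996). None of these devices occurs in our formulas.

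\section{Restricting the Epistemic States}

The full strength of Theorem \ref{thm:main} uses the fact that every set of possibilities is a state. One might hope to regain an axiomatization by admitting fewer states. We show that this fails under natural closure conditions.

\begin{definition}
A \emph{universe} $\HH$ is a sequence with $\HH^0=\{\emptyset\}$ and $\HH^{k+1}\subseteq\Pow(\W\times\HH^k)$ that has the following properties for every $k$. Truth in $\HH$ is defined as before, with $\HH$ in place of $\E$.
\begin{enumerate}
\item[(U1)] $\HH^{k+1}$ is a Boolean algebra of subsets of $\W\times\HH^k$. For every $a$-objective formula of depth at most $k$, it contains the set of pairs satisfying that formula.
\item[(U2)] If $e\in\HH^{k+1}$ and $\theta$ is objective, then $\HH^{k+1}$ contains $e|\theta$ and the inverse image $\pi_\theta^{-1}(e)$ taken in $\W\times\HH^k$.
\end{enumerate}
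\end{definition}

The second part of (U1) says that any knowledge base about the world and the other agent can be all that is known. The full hierarchy $\E$ is a universe. Closing off under the two conditions, one level at a time, gives a universe whose levels are all countable. The following theorem covers both, and so includes item 2 of Theorem \ref{thm:main}.

\begin{theorem}\label{thm:universe}
For every universe $\HH$, neither the set of formulas of depth at most $3$ that are true in all $(3,3)$-models of $\HH$ nor its complement is recursively enumerable.
\end{theorem}

\begin{proof}
We use the theorem of Gurevich and Koryakov (1972): no recursive set contains every finite set of Wang tiles that tiles the plane periodically while excluding every one that does not tile the plane at all. That three coordinates suffice for undecidability is familiar from algebraic logic (Maddux 1980). We give a direct encoding so that we can track which sets it needs.

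\emph{The statement.} Let $D=Y_1\otimes Y_2\otimes Y_3$, with $Y_s=\Pow_{c_s}(\mathbf 1)$, and write $\Diamond_s$ for $\Diamond_{\{c_s\}}$. Say that $X$ \emph{ignores} $s$ if $\Diamond_sX\subseteq X$. Given a tile set, let $S$ assert that there are sets $\Til_t$ for the tiles $t$, sets $\Hor_\gamma$ and $\Ver_\gamma$ for the colors $\gamma$, and sets $R,R',U,U'$, such that:
\begin{enumerate}
\item each $\Til_t$ ignores $3$; $U$, $U'$ and each $\Hor_\gamma$ ignore $1$; $R$, $R'$ and each $\Ver_\gamma$ ignore $2$;
\item the $\Til_t$ cover $D$, the $\Hor_\gamma$ are pairwise disjoint, and the $\Ver_\gamma$ are pairwise disjoint;
\item $\Diamond_3R=\Diamond_1R'=\Diamond_3U=\Diamond_2U'=D$;
\item for every tile $t$,
\[
\begin{array}{ll}
\Til_t\cap R\subseteq\Hor_{\mathrm{east}(t)},\quad & \Til_t\cap R'\subseteq\Hor_{\mathrm{west}(t)},\\
\Til_t\cap U\subseteq\Ver_{\mathrm{north}(t)}, & \Til_t\cap U'\subseteq\Ver_{\mathrm{south}(t)}.
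\end{array}
\]
\end{enumerate}
Each condition says that some term equals $D$. Intersecting these terms makes $S$ an existential statement over a space of level $1$.

A solution over any product of three nonempty sets yields a tiling. Indeed, by conditions 1 and 3 we can choose $x_0,x_1,\dots$ in the first factor and $z_0,z_1,\dots$ in the third with $R(x_i,z_i)$ and $R'(x_{i+1},z_i)$. Choose $y_0,y_1,\dots$ in the second factor in the same way, using $U$ and $U'$. Place at $(i,j)$ a tile $t$ with $\Til_t(x_i,y_j)$. If $\gamma$ is the east color at $(i,j)$ or the west color at $(i+1,j)$, then $\Hor_\gamma(y_j,z_i)$ holds, so these colors agree. Vertical neighbors match likewise. This tiles a quadrant, and by compactness the plane can be tiled.

Conversely, take a tiling of a torus $\mathbb Z_\ell\times\mathbb Z_\ell$ and maps $h_1,h_2,h_3$ from the three factors onto $\mathbb Z_\ell$. Let $\Til_t$ say that $t$ is the tile at $(h_1,h_2)$. Let $\Hor_\gamma$ say that $\gamma$ is the east color at $(h_3,h_2)$, and $\Ver_\gamma$ that it is the north color at $(h_1,h_3)$. Let $R,R',U,U'$ say that $h_1=h_3$, $h_1=h_3+1$, $h_2=h_3$ and $h_2=h_3+1$, respectively. This is a solution.

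\emph{Interpretation in $\HH$.} Let $\xi$ and $\xi'$ be the trimmed formulas that item 1 of Theorem \ref{thm:reduction} gives for $S$. They have depth $3$. For this proof, ``holds in $\HH$'' means true in all its $(3,3)$-models. By (U1), exactly one state of $\HH^3$ satisfies $\OO_a\kappa$. Hence exactly one of $\xi$ and $\xi'$ holds in $\HH$.

By (U1), the set $D'=D\cap\HH^1$ is the product of the three nonempty sets $Y_s\cap\HH^1$, and $D[J]\cap\HH^1$ is $D'\times\{0,1\}^J$. The formulas for totality, freeness and the local conditions therefore express the same properties of members of $\HH^2$ as before, with $D'$ in place of $D$. The proof of Lemma \ref{lem:test} also applies, once we check that its witness $x$ belongs to $\HH^2$ when $e$ does. Let $e_0$ and $e_1$ be the parts of $e$ with $q$ off and on. The mixed cells are indexed by
\[
f=\big(e_0|(A\cup J)\big)\cap\big(e_1|(A\cup J)\big).
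\]
The state $x$ is a Boolean combination of $\pi_T^{-1}(e)$, $\pi_{A\cup J}^{-1}(f)$ and sets given by formulas, so it belongs to $\HH^2$. As in the proof of Theorem \ref{thm:reduction}, it follows that $\xi'$ holds in $\HH$ iff $\HH^2$ contains a certificate over $D'$.

If $\HH^2$ contains such a certificate, then the first half of the proof of Lemma \ref{lem:cert} gives a solution over $D'$, and hence a tiling. So $\xi$ holds in $\HH$ whenever there is no tiling.

Now suppose there is a periodic tiling, with period $\ell$ in both directions. Take atoms $p_1,\dots,p_{\ell-1}$ outside $P$. For $y\in Y_s\cap\HH^1$, let $h_s(y)$ be the number of these atoms that are true in at least one world of $y$. By (U1), $h_s$ takes every value from $0$ to $\ell-1$. Its value is determined by the formulas $\LL\neg(\hat c_s\land p_i)$. Thus each set $X$ in the corresponding solution satisfies $\W_c\times X\in\HH^2$. The same is then true of the value of every subterm, since
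\[
\W_c\times\Diamond_AX=(\W_c\times D')\cap\pi_A^{-1}\big((\W_c\times X)|A\big).
\]
Use this one solution for every $w$ in the second half of the proof of Lemma \ref{lem:cert}. The resulting certificate is a Boolean combination of the sets $\pi_K^{-1}(\W_c\times\rho)$ and sets given by formulas. It belongs to $\HH^2$, so $\xi'$ holds in $\HH$.

If the formulas that hold in $\HH$, or those that do not, could be enumerated, then we could compute which of $\xi$ and $\xi'$ holds. This would recursively separate the tile sets with a periodic tiling from those with no tiling.
\end{proof}

\section{Progression}

We return to the full hierarchy $\E$. In the hard formulas, Alice's knowledge base says what Bob would only-know after an announcement. If the knowledge base and the query are static, the difficulty disappears at every depth. The following theorem is in the spirit of the progression results of Belle and Lakemeyer (2014). It concerns propositional formulas and announcements, and allows arbitrary Boolean nesting of $\LL_i$ and $\NN_i$.

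\begin{theorem}\label{thm:progress}
\leavevmode
\begin{enumerate}
\item Given $k\ge1$, an objective $\theta$ and a static $a$-objective $\kappa$ of depth less than $k$, one can compute a static $a$-objective $\lambda$ such that $\OO_a\kappa\supset[\theta]\OO_a\lambda$ belongs to $\Val_k$.
\item Given $k$, an objective $\theta$ and static $\alpha,\beta$ of depth at most $k$, one can decide whether $\alpha\supset[\theta]\beta$ belongs to $\Val_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a truth assignment $v$ to the atoms of the input, let $\W(v)$ be the infinite set of worlds extending it. We partition each $\E^h$ into finitely many \emph{classes}. The set $\E^0$ is a single class. For $h\ge1$, a \emph{block} is a set $\W(v)\times\Sigma'$ with $\Sigma'$ a class of $\E^{h-1}$. A class of $\E^h$ is specified by saying, for each block, whether the state misses it, contains it, or splits it into two nonempty parts. Since blocks are infinite, every specification is realized.

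Blocks and classes are defined by static formulas: if $\chi$ defines a block, then $\LL\neg\chi$ says that it is missed and $\NN\neg\chi$ says that it is contained. Conversely, the truth of a static formula over the input atoms can be computed from $v$ and the classes of the two states. This follows by induction, as $\LL$ ranges over the blocks not missed and $\NN$ over the blocks not contained.

We claim that, for each class $\Sigma$, the image $\Sigma|\theta$ is a computable union of classes, and that one can decide whether the update is injective on $\Sigma$. This is trivial for $\E^0$. Assume it for $\E^{h-1}$, and let $\Sigma$ be a class of $\E^h$. For each block $B$, the image $I_B=\pi_\theta(B)$ is then a computable, possibly empty, union of blocks.

Call a block \emph{present} if the members of $\Sigma$ do not miss it. Call a split block $B$ \emph{rigid} if $I_B\ne\emptyset$, the map $\pi_\theta$ is injective on $B$, and $I_B$ is disjoint from the image of every other present block. Rigidity is decidable by the induction hypothesis. Suppose a split block $B=\W(v)\times\Sigma'$ has a nonempty image and is not rigid. Then for every $w\in\W(v)$ there are \emph{twins} with world $w$: distinct pairs $z$ and $z'$ with the same image, such that $z\in B$ and $z'$ lies in a present block.

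We show that $f\in\Sigma|\theta$ iff
\begin{enumerate}
\item[(i)] $f$ includes the images of the contained blocks, and is included in the union of the images of the present blocks;
\item[(ii)] $f$ meets $I_B$ for every split block $B$ with $I_B\ne\emptyset$;
\item[(iii)] $f$ does not include $I_B$ for any rigid block $B$.
\end{enumerate}
The conditions are clearly necessary. Given them, build $e$ as follows. From each present block with a nonempty image, take the pairs whose image lies in $f$. From each present block with an empty image, take everything or a nonempty proper part, as $\Sigma$ requires. Then $e|\theta=f$.

The only way for $e$ to fall outside $\Sigma$ is to contain some blocks that ought to be split. Such blocks have nonempty images, and by (iii) they are not rigid. Choose twins $z,z'$ for each of them, using different worlds for different blocks, and delete each $z$. Every $z'$ belongs to $e$ and is not deleted, so the image is unchanged. The resulting state belongs to $\Sigma$. Conditions (i)--(iii) depend only on the class of $f$, which proves the first part of the claim.

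For the second part, the update is injective on $\Sigma$ iff every split block is rigid. If they all are, the part of a state in each split block can be recovered from its image. If a split block has an empty image, we can vary the state within that block. If it has twins $z,z'$, then, since blocks are infinite, we can choose $e\in\Sigma$ containing both such that $e\setminus\{z\}$ is also in $\Sigma$. This proves the claim.

For item 1, the pairs satisfying $\kappa$ form a union of blocks. Their image is a computable union of blocks, and we let $\lambda$ define it. For item 2, go through the finitely many triples $(\Sigma_a,\Sigma_b,v)$ that satisfy $\alpha\land\theta$. For each, check $\beta$ at $v$ and all pairs of classes contained in $\Sigma_a|\theta$ and $\Sigma_b|\theta$.
\end{proof}

The formula $\lambda$ depends on $k$, and no claim is made about its size. Taking $\alpha=\theta=\top$ in item 2 recovers the decidability of the static logic at each depth. Together with Theorem \ref{thm:main}, this shows that for $k\ge3$ there is no computable translation of the formulas of depth at most $k$ into static formulas equivalent over $(k,k)$-models.

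\section{Conclusions}

We have shown that adding announcements of atoms to propositional two-agent only-knowing over $k$-structures produces a logic as strong as finite-order arithmetic. Decidability ends after depth two, and at depth three no restriction to a universe of states restores a recursive axiomatization. The cause is a feature that $k$-structures share with Levesque's original semantics: a state is identified with the set of possibilities it admits, so learning can make different states equal. Static knowledge bases can still be progressed effectively at each given depth.

Two questions remain. For fixed $k\ge4$, our bounds differ by one order of arithmetic, and the exact degree of $\Val_3$ is not determined. We have also not settled the corresponding problem for the infinite-depth semantics of Belle and Lakemeyer (2015), or for a suitable update on the biworlds of Cramer, Pollaci and Bogaerts (2023).

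\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item \AA gotnes, T., H. van Ditmarsch, and T. French (2016). The undecidability of quantified announcements. \emph{Studia Logica} 104.
\item Behmann, H. (1922). Beitr\"age zur Algebra der Logik, insbesondere zum Entscheidungsproblem. \emph{Mathematische Annalen} 86.
\item Belle, V. and G. Lakemeyer (2010). Multi-agent only-knowing revisited. In \emph{Proc.\ KR}. arXiv:1009.2041.
\item Belle, V. and G. Lakemeyer (2014). On the progression of knowledge in multiagent systems. In \emph{Proc.\ KR}.
\item Belle, V. and G. Lakemeyer (2015). Only knowing meets common knowledge. In \emph{Proc.\ IJCAI}.
\item Cramer, M., S. Pollaci, and B. Bogaerts (2023). Mathematical foundations for joining only knowing and common knowledge. In \emph{Proc.\ KR}. arXiv:2306.03267.
\item de Lima, T., E. Lorini, and F. Schwarzentruber (2023). Base-based model checking for multi-agent only believing. arXiv:2307.14893.
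\item Gerbrandy, J. and W. Groeneveld (1997). Reasoning about information change. \emph{Journal of Logic, Language and Information} 6.
\item Gurevich, Y. and I. Koryakov (1972). Remarks on Berger's paper on the domino problem. \emph{Siberian Mathematical Journal} 13.
\item Halpern, J. Y. and G. Lakemeyer (1995). Levesque's axiomatization of only knowing is incomplete. \emph{Artificial Intelligence} 74.
\item Halpern, J. Y. and G. Lakemeyer (2001). Multi-agent only knowing. \emph{Journal of Logic and Computation} 11.
\item Henkin, L., J. D. Monk, and A. Tarski (1971). \emph{Cylindric Algebras, Part I}. North-Holland.
\item Hintikka, J. (1955). Reductions in the theory of types. \emph{Acta Philosophica Fennica} 8.
\item Kaminski, M. and M. Tiomkin (1996). The expressive power of second-order propositional modal logic. \emph{Notre Dame Journal of Formal Logic} 37.
\item Levesque, H. J. (1990). All I know: a study in autoepistemic logic. \emph{Artificial Intelligence} 42.
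\item Lutz, C. (2006). Complexity and succinctness of public announcement logic. In \emph{Proc.\ AAMAS}.
\item Maddux, R. (1980). The equational theory of $CA_3$ is undecidable. \emph{Journal of Symbolic Logic} 45.
\item Miller, J. S. and L. S. Moss (2005). The undecidability of iterated modal relativization. \emph{Studia Logica} 79.
\item Plaza, J. (1989). Logics of public communications. In \emph{Proc.\ ISMIS}.
\end{list}

\end{document}
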